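# The Utility of a Small Leakage under a Rate Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—For finite random variables $S,X,Y$, let $J(R,\Omega)$ be the largest utility $I(Y;U)$ of a release $U$ of $X$ with rate $I(X;U)\le R$ and leakage $I(S;U)\le\Omega$. Sreekumar and Gündüz found the limit of $J(R,\Omega)/\Omega$ as $\Omega\to0$, which is infinite whenever perfect privacy permits a positive utility. We study the gain $G(\Omega)=J(R,\Omega)-J(R,0)$. For every source and every $R>0$, we obtain a formula for its slope at zero and show that $G(\Omega)=O(\sqrt\Omega\log(1/\Omega))$, an order that some sources attain. When the supporting slopes of $J(\cdot,0)$ at $R$ avoid an explicit finite set, either $G(\Omega)\sim A\sqrt\Omega\log(1/\Omega)$ with $A>0$, or $G(\Omega)=B\sqrt\Omega+o(\sqrt\Omega)$ with $B\ge0$. We determine which case holds, and both constants. In general, a nonzero gain has the form $\Omega^{\alpha+o(1)}$. The possible exponents are exactly the real numbers in $[1/2,1]$, already for binary $S,Y$ and $|\mathcal X|\le4$. If the channel from $X$ to $Y$ is strictly positive and the rate constraint is active, then $\alpha$ is rational, and every rational in $(1/2,1)$ occurs.**

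## I. Introduction

An agent holds data $X$, correlated with a useful variable $Y$ and a private variable $S$, all with finite alphabets. It releases a random variable (r.v.) $U$, generated from $X$ alone, over a link of limited rate. The best utility at rate $R$ and leakage $\Omega$ is

$$J(R,\Omega):=\max\{I(Y;U):\ (S,Y)-X-U,\ I(X;U)\le R,\ I(S;U)\le\Omega\}. \tag{1}$$

This problem, posed by Sreekumar and Gündüz [1], contains the information bottleneck [2] and the privacy funnel [3]. Theorem 4 of [1] states that if $R$, $I(X;Y)$ and $I(X;S)$ are positive, then

$$\lim_{\Omega\to0^+}\frac{J(R,\Omega)}{\Omega}=\Lambda^*:=\sup_{q_X:\,q_Y\ne p_Y}\frac{D(q_Y\|p_Y)}{D(q_S\|p_S)}, \tag{2}$$

where $q_Y$ and $q_S$ are the output distributions induced by $q_X$. When $J(R,0)>0$, both sides of (2) are infinite, so (2) does not tell how much a small leakage is worth. For a fixed $R>0$, we therefore study the *gain*

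$$G(\Omega):=J(R,\Omega)-J(R,0). \tag{3}$$

For $Y=X$ and no rate constraint, the initial slope is studied in [4], [5], [6]. Rassouli and Gündüz [6] obtain it when $J(R,0)=0$. When $J(R,0)>0$, they give a lower bound and, in the journal version, conditions under which the slope is infinite. Perfectly private posteriors are perturbed in [7] to design mechanisms under a per-letter leakage constraint. For the rate-constrained problem, local approximations are given in [8] under perfect privacy and in [9] under a point-wise leakage constraint. Bounds based on functional representations appear in [10], and an algorithm for perfect privacy at an active rate in [11]. To our knowledge, the order of the gain under an active rate constraint has not been determined.

Theorem 4 below gives the slope of $G$ for all sources and all $R>0$, and it recovers (2). Theorem 5 gives the exact coefficient of $\sqrt\Omega\log(1/\Omega)$, or of $\sqrt\Omega$ when the former vanishes, at the *regular* rates defined in Section II. The logarithm comes from the rate constraint: a small leakage can fill a zero of a posterior, and the rate so saved can be spent on utility. Theorem 6 shows that the possible exponents of $G$ fill the interval $[1/2,1]$. We do not give a general formula for the leading term of an infinite-slope gain when the rate is not regular, or when both coefficients vanish.

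We use the supporting-hyperplane method of Witsenhausen and Wyner [12] and the polytope of private posteriors from [6]. Square-root expansions in the absence of Lagrange multipliers are known in smooth optimization [13]. Here the functions are singular on the boundary of the simplex, and we assume neither a unique optimizer nor a second-order condition.

### A. Notations

Logarithms are natural, $h$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary divergence. The letters $c,C$ denote positive constants. We take $p:=p_X$, $p_Y$ and $p_S$ to be positive, and write $W:=p_{S|X}$ and $V:=p_{Y|X}$ as column-stochastic matrices. The simplex of distributions on $\mathcal X$ is $\Delta$, with vertices $e_x$. For $q\in\Delta$, let

$$f(q):=D(Vq\|p_Y),\quad r(q):=D(q\|p),\quad g(q):=D(Wq\|p_S),\quad z(q):=Wq-p_S,$$

and let $\mathcal P:=\{q\in\Delta:z(q)=0\}$. The Euclidean norm is $|\cdot|$, and $\|z\|^2:=\sum_sz(s)^2/p_S(s)$. We have

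$$c\|z\|^2\le g\le\|z\|^2,\qquad g=(\tfrac12+o(1))\|z\|^2\ \text{ as }z\to0. \tag{4}$$

The function $\omega(t):=t\log(e+1/t)$ is increasing and concave, and $C\omega$ is a modulus of continuity for $f$ and $r$.

For a probability measure $\mu=\sum_im_i\delta_{q_i}$ on $\Delta$, write $\mu(f):=\sum_im_if(q_i)$ and $\bar\mu:=\sum_im_iq_i$. A *mechanism* is such a measure with $\bar\mu=p$. Its atoms are the posteriors of $X$ given $U$, and its utility, rate and leakage are $\mu(f)$, $\mu(r)$ and $\mu(g)$. By the Fenchel–Eggleston–Carathéodory theorem, $|\mathcal X|+2$ atoms suffice in (1). The function $J$ is concave and non-decreasing, and $G(\Omega)\to0$ as $\Omega\to0$ by compactness.

We will often use Hoffman's bound [14]: the distance from a point to a fixed nonempty polyhedron is at most a constant times its violation of the defining linear constraints. In particular, $\operatorname{dist}(q,\mathcal P)\le C\|z(q)\|$ on $\Delta$.

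## II. Perfect Privacy

Fix $R>0$. Let $J_0:=J(R,0)$, and let $\mathcal M$ be the set of mechanisms attaining it. Let $R^*$ be the smallest rate at which $J(\cdot,0)$ is maximal. The rate constraint is *active* if $R<R^*$.

For $\beta\ge0$ and $\ell\in\mathbb R^{\mathcal X}$, put $L(q):=f(q)-\beta r(q)-\langle\ell,q\rangle$, and define

$$\mathcal D:=\{(\beta,\ell):\ L\le0\text{ on }\mathcal P,\ \ \beta R+\langle\ell,p\rangle=J_0\}.$$

For $(\beta,\ell)\in\mathcal D$, every mechanism satisfies

$$\mu(f)-J_0=\mu(L)-\beta(R-\mu(r)). \tag{5}$$

Hence $L$ vanishes on the atoms of every $\mu\in\mathcal M$, and $\mu(r)=R$ if $\beta>0$. Conversely, suppose that $L\le0$ on $\mathcal P$ and that $L$ vanishes on the atoms of a perfectly private mechanism of rate $R$. Then that mechanism is in $\mathcal M$, and $(\beta,\ell)\in\mathcal D$.

Let $\Phi(b,\rho)$ be the maximum of $\nu(f)$ over probability measures $\nu$ on $\mathcal P$ with $\bar\nu=b$ and $\nu(r)\le\rho$.

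**Proposition 1.** *The set $\mathcal D$ is nonempty and convex. It is the sum of a compact set and the subspace $\{(0,W^T\lambda):\langle\lambda,p_S\rangle=0\}$. For $Wb=0$,*

$$\Phi(p+b,R+\rho)=J_0+\min_{\mathcal D}\big(\beta\rho+\langle\ell,b\rangle\big)+o(|b|+|\rho|). \tag{6}$$

*Proof:* The function $\Phi$ is concave and non-decreasing in $\rho$. Since $p>0$ and $R>0$, it is finite near $(p,R)$ in $(p+\ker W)\times\mathbb R$. Every affine function on this space has the form $\beta\rho+\langle\ell,b\rangle$, with $\ell$ unique up to the stated subspace. Such a function supports $\Phi$ at $(p,R)$ exactly when $(\beta,\ell)\in\mathcal D$: take $\nu=\delta_q$ for one implication, and integrate $L\le0$ for the other. At an interior point, the supergradients of a concave function form a nonempty compact convex set, and the directional derivative is their minimum [15, Thm. 23.4]. The remainder in (6) is uniform in the direction because $\Phi$ is locally Lipschitz. ■

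By (6), the values of $\beta$ in $\mathcal D$ form the interval $\mathcal B$ between the one-sided derivatives of $J(\cdot,0)$ at $R$. Its minimum, the right derivative, is denoted by $\beta_R$.

Moving the atoms of an optimal mechanism changes its rate and its $X$-marginal. The next result repairs both without further leakage.

**Proposition 2.** *Let $\mu=\sum_im_i\delta_{q_i}\in\mathcal M$ have rate $R$. Let $v_i$ be zero-sum vectors, nonnegative outside the support of $q_i$, with $\sum_im_iWv_i=0$. Put $\mu_t:=\sum_im_i\delta_{q_i+tv_i}$ and $\rho_t:=\mu_t(r)-R$. For fixed $\eta\in(0,1)$, as $t\to0^+$,*

$$G(\mu_t(g))\ge(1-\eta)\min_{\mathcal D}\mu_t(L)-o(t+|\rho_t|).$$

*Proof:* Let $b_t:=\bar\mu_t-p$, so that $Wb_t=0$. Let $\nu$ attain $\Phi\big(p-\frac{1-\eta}\eta b_t,\,R-\frac{1-\eta}\eta\rho_t\big)$. Then $(1-\eta)\mu_t+\eta\nu$ is a mechanism with rate at most $R$ and leakage at most $\mu_t(g)$. By (6), its utility is

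$$\eta J_0+(1-\eta)\min_{\mathcal D}\big(\mu_t(f)-\beta\rho_t-\langle\ell,b_t\rangle\big)+o(t+|\rho_t|).$$

The expression being minimized equals $J_0+\mu_t(L)$. ■

We next describe $L$ near its zeros. Let $F$ be the support of a point of $\mathcal P$. Define $w_F(x)$ as the probability, given $X=x$, that $Y$ takes a value which is impossible under every input in $F$. Let $\mathcal E$ be the finite set consisting of $0$ and all the numbers

$$\langle w_F,e\rangle/e(F^c),$$

where $F$ ranges over these supports, and $e$ over the vertices of $\mathcal P$ and of $\Delta$ with $e(F^c)>0$. We call $R$ *regular* if $\mathcal B\cap\mathcal E=\varnothing$. For instance, if $V$ is strictly positive, then $\mathcal E=\{0\}$ and every active rate is regular.

For $q\in\mathcal P$ with support $F$, define

$$\sigma_q(x):=\beta\,\mathbf 1\{x\notin F\}-w_F(x),\qquad x\in\mathcal X,$$

$$\phi_q(x):=\sum_yV(y|x)\log\frac{(Vq)(y)}{p_Y(y)}-\beta\log\frac{q(x)}{p(x)}-\ell(x),\qquad x\in F.$$

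Note that $\sigma_q=0$ on $F$ and $\langle\phi_q,q\rangle=L(q)$. Call $q$ *steep* if $\sigma_q(x)>0$ for some $x$. At a regular rate, steepness does not depend on $\beta\in\mathcal B$, and a point that is not steep has $\sigma_q<0$ on $F^c$. Consider two linear systems for $\lambda\in\mathbb R^{\mathcal S}$:

$$W^T\lambda\ge\sigma_q,\ \text{ with equality on }F; \tag{7}$$

$$W^T\lambda=\phi_q\ \text{ on }F. \tag{8}$$

If $L(q)=0$, either system implies $\langle\lambda,p_S\rangle=\langle W^T\lambda,q\rangle=0$.

**Proposition 3.** *Let $R$ be regular and $(\beta,\ell)\in\mathcal D$. Let $q_0\in\mathcal P$ have support $F$ and satisfy $L(q_0)=0$. Put $\mathcal P_F:=\{q\in\mathcal P:q(F^c)=0\}$.*

*(i) Each of the systems (7) and (8) at $q_0$ has a solution.*

*(ii) For $q\in\mathcal P$ near $q_0$, $\operatorname{dist}(q,\mathcal P_F)\le-CL(q)$.*

*(iii) If $\lambda$ solves (7), and $q\to q_0$, $t\to0^+$ with $\|z(q)\|=O(t)$, then $L(q)\le\langle\lambda,z(q)\rangle\log(1/t)+O(t)$.*

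*(iv) If $q_0$ is not steep and $\lambda$ solves (8), then $L(q)\le\langle\lambda,z(q)\rangle+o(\|z(q)\|)$ as $q\to q_0$.*

*Proof:* Write $\sigma:=\sigma_{q_0}$, $z:=z(q)$ and $\epsilon:=q(F^c)$. Let $L^\circ$ consist of the linear term of $L$ and of its terms indexed by $x\in F$ or by $y$ with $(Vq_0)(y)>0$. It is analytic near $q_0$. On zero-sum vectors supported in $F$, its gradient at $q_0$ acts as $\phi_{q_0}$. Each remaining term is a multiple of $u\log(u/c)$ with $0\le u\le\epsilon$, which equals $u\log\epsilon+O(\epsilon)$. Thus

$$L(q)=L^\circ(q)+\langle\sigma,q\rangle\log(1/\epsilon)+O(\epsilon), \tag{9}$$

where the last two terms are zero if $\epsilon=0$.

Let $e$ be a vertex of $\mathcal P$ with $e(F^c)>0$. Applying (9) on the segment from $q_0$ to $e$, where $L\le0$, gives $\langle\sigma,e\rangle\le0$. Regularity makes this strict. Hence $\langle\sigma,q\rangle\le-\kappa\epsilon$ on $\mathcal P$ for some $\kappa>0$. By Hoffman's bound,

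$$\langle\sigma,q\rangle\le-\kappa\epsilon+C\|z\|\quad\text{on }\Delta. \tag{10}$$

The point $\hat q\in\mathcal P_F$ nearest to $q$ satisfies $|q-\hat q|\le C(\epsilon+\|z\|)$ and $L^\circ(\hat q)=L(\hat q)\le0$. So, near $q_0$,

$$L(q)\le\langle\sigma,q\rangle\log(1/\epsilon)+C(\epsilon+\|z\|). \tag{11}$$

(i) The linear program $\max\{\langle\sigma,q\rangle:q\ge0,\ Wq=p_S\}$ is solved by $q_0$. Any optimal dual solution satisfies (7), by complementary slackness. Next, $q_0$ is a relative interior maximizer of $L$ on $\mathcal P_F$. So $\phi_{q_0}$ annihilates the vectors of $\ker W$ supported in $F$, which means that (8) is solvable.

(ii) For $z=0$ and small $\epsilon$, (10) and (11) give $L(q)\le-\epsilon$, while $|q-\hat q|\le C\epsilon$.

(iii) By (7), $\langle\sigma,q\rangle\le\langle\lambda,z\rangle$. Fix a large constant $K$. If $\epsilon\le Kt$, then $\epsilon|\log(t/\epsilon)|=O(t)$, and the claim follows from (11). If $\epsilon>Kt$, then (10) and (11) eventually give

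$$L(q)\le-\tfrac\kappa4\,\epsilon\log(1/\epsilon)\le-\tfrac\kappa4\,Kt\log\tfrac1{Kt}\le\langle\lambda,z\rangle\log(1/t).$$

(iv) The vector $q-\hat q$ is within $O(\epsilon)$ of a zero-sum vector supported in $F$. Therefore

$$L^\circ(q)\le L^\circ(q)-L^\circ(\hat q)=\langle\lambda,z\rangle+O(\epsilon)+o(\|z\|).$$

As $q_0$ is not steep, $\langle\sigma,q\rangle\le-c\epsilon$ on all of $\Delta$. The logarithmic term in (9) then absorbs the $O(\epsilon)$ terms. ■

## III. Privacy-Utility Trade-off

We now allow a small leakage. The first result needs no assumption on the source.

**Theorem 4.** *For every $R>0$, we have $G(\Omega)=O(\sqrt\Omega\log(1/\Omega))$ and*

$$\lim_{\Omega\to0^+}\frac{G(\Omega)}\Omega=\inf_{(\beta,\ell)\in\mathcal D}\ \sup_{q\in\Delta\setminus\mathcal P}\frac{[f(q)-\beta r(q)-\langle\ell,q\rangle]^+}{g(q)}, \tag{12}$$

*where an empty supremum is zero. If $J_0=0$ and $I(X;Y)>0$, the right side equals $\Lambda^*$.*

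*Proof:* Fix $(\beta,\ell)\in\mathcal D$. Comparing $q$ with its nearest point in $\mathcal P$ gives

$$L(q)\le C\omega(\|z(q)\|)\quad\text{on }\Delta. \tag{13}$$

The first claim follows from (4), (5) and Jensen's inequality.

By concavity, the limit in (12) equals $\Lambda:=\sup_{\Omega>0}G(\Omega)/\Omega$. By (5), it is at most the right side. Suppose that $\Lambda<\infty$. Define $\Phi_\Lambda$ like $\Phi$, but with measures on $\Delta$ and objective $f-\Lambda g$. Then $\Phi_\Lambda(p,R)=J_0$. A supporting affine function at this interior point gives a pair with $\beta\ge0$, $\beta R+\langle\ell,p\rangle=J_0$ and $L\le\Lambda g$ on $\Delta$. This pair lies in $\mathcal D$, which proves (12).

Now let $J_0=0$. Every point of $\mathcal P$ is an atom, of small weight, of a perfectly private mechanism with rate at most $R$. Hence $f=0$ on $\mathcal P$ and $(0,0)\in\mathcal D$. Any pair in $\mathcal D$ has $\beta R=L(p)\le0$, so $\beta=\langle\ell,p\rangle=0$. If its supremum in (12) is finite, differentiating $L\le Cg$ at $p$ gives $\ell=0$. The infimum is therefore $\sup f/g=\Lambda^*$. ■

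To describe the gain when the slope is infinite, let $R$ be regular and $\mu=\sum_im_i\delta_{q_i}\in\mathcal M$, with all $m_i>0$. For vectors $\lambda_i\in\mathbb R^{\mathcal S}$ with mean $\bar\lambda:=\sum_im_i\lambda_i$, put

$$Q_\mu(\lambda):=\sum_im_i\sum_sp_S(s)\big(\lambda_i(s)-\bar\lambda(s)\big)^2.$$

Define two convex programs:

$$\mathcal V_1(\mu):=\min\{Q_\mu(\lambda):\ \text{each }\lambda_i\text{ solves (7) at }q_i\text{ with }\beta=\beta_R\},$$

$$\mathcal V_0(\mu):=\min\{Q_\mu(\lambda):\ \text{for some }(\beta,\ell)\in\mathcal D,\text{ each }\lambda_i\text{ solves (8) at }q_i\}.$$

Both are feasible by Proposition 3. The first feasible set is a polyhedron, and the second is a compact set plus a subspace, so both minima are attained. Let $\mathcal V_j:=\sup_{\mu\in\mathcal M}\mathcal V_j(\mu)$.

**Theorem 5.** *Let $R$ be regular.*

*(a) If some mechanism in $\mathcal M$ has a steep atom, then $0<\mathcal V_1<\infty$ and*

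$$G(\Omega)=(1+o(1))\sqrt{\mathcal V_1\Omega/2}\,\log(1/\Omega).$$

*(b) Otherwise, $\mathcal V_0<\infty$ and*

$$G(\Omega)=\sqrt{2\mathcal V_0\Omega}+o(\sqrt\Omega).$$

*Proof:* Let $F_i$ denote the support of $q_i$. If $\mathcal V_1(\mu)=0$, the minimizing $\lambda_i$ all coincide. Then $W^T\lambda_i$ vanishes on $\bigcup_jF_j=\mathcal X$, and no atom is steep by (7). Thus $\mathcal V_1>0$ in case (a).

*Achievability.* Fix $\mu\in\mathcal M$ and a minimizer $\lambda$ of the relevant program. We may assume that its value $Q$ is positive. Put $z_i(s):=p_S(s)(\lambda_i(s)-\bar\lambda(s))$. Each $z_i$ has zero sum, $\sum_im_iz_i=0$, and $\sum_im_i\|z_i\|^2=Q$. First-order optimality gives

$$\sum_im_i\langle\lambda_i',z_i\rangle\ge\sum_im_i\langle\lambda_i,z_i\rangle=Q\quad\text{for all feasible }\lambda'. \tag{14}$$

We will apply Proposition 2 with vectors satisfying $Wv_i=z_i$. These have zero sum, and $\mu_t(g)\sim Qt^2/2$. Since $W\bar\mu_t=p_S$, the minimum of $\mu_t(L)$ can be taken over the compact part of $\mathcal D$, on which the expansions below are uniform.

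In case (a), the feasible set is a product over $i$. By (14), $\lambda_i$ minimizes $\langle\cdot,z_i\rangle$ subject to (7). Linear programming duality gives $v_i$, nonnegative outside $F_i$, with $Wv_i=z_i$ and $\langle\sigma_{q_i},v_i\rangle=\langle\lambda_i,z_i\rangle$ at $\beta=\beta_R$. The left side is non-decreasing in $\beta$. Hence (9) gives

$$\min_{\mathcal D}\mu_t(L)\ge Qt\log(1/t)-O(t),\qquad\rho_t=O(\omega(t)).$$

In case (b), adding to $\lambda_i$ any $\lambda'$ with $W^T\lambda'=0$ on $F_i$ preserves feasibility. By (14), $z_i$ is orthogonal to all such $\lambda'$. So $z_i=Wv_i$ for some $v_i$ supported in $F_i$. For every pair in $\mathcal D$, Proposition 3(i) and (14) give $\sum_im_i\langle\phi_{q_i},v_i\rangle\ge Q$. Hence

$$\min_{\mathcal D}\mu_t(L)\ge Qt-O(t^2),\qquad\rho_t=O(t).$$

In both cases, choose $t\sim\sqrt{2\Omega/Q}$ with $\mu_t(g)=\Omega$, apply Proposition 2, and then let $\eta\to0$. Taking the supremum over $\mu$ gives the lower bounds.

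*Converse.* Put $t:=\sqrt\Omega$. Take a sequence $\Omega\to0$ along which $G(\Omega)/(t\log(1/t))$ in case (a), or $G(\Omega)/t$ in case (b), tends to its upper limit. Let $\mu'=\sum_im_i'\delta_{q_i'}$ attain $J(R,\Omega)$ with $|\mathcal X|+2$ atoms. Along a subsequence, $(m_i',q_i')\to(m_i,q_i)$, and the limit measure $\mu$ is in $\mathcal M$.

Let $I:=\{i:m_i>0\}$ and $z_i':=z(q_i')$. By (4), $m_i'\|z_i'\|\le Ct\sqrt{m_i'}$, which is $o(t)$ for $i\notin I$. Therefore

$$\sum_{i\in I}m_i'z_i'=o(t),\qquad\sum_{i\in I}m_i'\|z_i'\|^2\le(2+o(1))t^2.$$

For any fixed $\lambda$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in I}m_i'\langle\lambda_i,z_i'\rangle\le\Big(\sqrt{2Q_\mu(\lambda)}+o(1)\Big)t. \tag{15}$$

Choose $\lambda$ to attain $\mathcal V_1(\mu)$ or $\mathcal V_0(\mu)$, together with a corresponding pair in $\mathcal D$. By (5), $0\le G(\Omega)\le\mu'(L)$. The terms of $\mu'(L)$ with $i\in I$ give the required bound, by (15) and Proposition 3(iii) or (iv). It remains to show that the other terms are negligible. This also proves that $\mathcal V_j$ is finite, since the lower bound then forces $\mathcal V_j=\mathcal V_j(\mu)$.

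Let $i\notin I$. By (13) and concavity,

$$m_i'L(q_i')\le C\omega\big(t\sqrt{m_i'}\big)=o(t\log(1/t)). \tag{16}$$

This completes case (a). In case (b), we have $L(q_i')\le C\|z_i'\|$ unless $q_i$ is a steep zero of $L$ in $\mathcal P$. Indeed, this is clear if $q_i\notin\mathcal P$ or $L(q_i)<0$, and it follows from Proposition 3(iv) at the other zeros. Such terms contribute at most $o(t)$. For a steep zero, by (16), it suffices to prove that $m_i'=O(t^\theta)$ for some $\theta>0$.

Each zero of $L$ in $\mathcal P$, with support $F$, has a neighborhood in $\mathcal P_F$ that is a compact polytope whose points all have support $F$. By Proposition 3(ii) and compactness, a finite union $\mathcal K$ of these polytopes satisfies $\operatorname{dist}(q,\mathcal K)\le-CL(q)$ on $\mathcal P$. The support is locally constant on $\mathcal K$. By Hoffman's bound,

$$\operatorname{dist}(q,\mathcal K)\le-CL(q)+C'\omega(\|z(q)\|)\quad\text{on }\Delta.$$

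Move each $q_j'$ to a nearest point $q_j''\in\mathcal K$, and call the resulting measure $\mu''$. Since $\mu'(L)\ge0$, we have $\sum_jm_j'|q_j'-q_j''|=O(\omega(t))$.

For a measure $\nu$ with $|\mathcal X|+2$ atoms in $\mathcal K$, let $M(\nu)$ be the total weight of its steep atoms, and let

$$\Gamma(\nu):=|\bar\nu-p|+[\nu(r)-R]^++[J_0-\nu(f)]^+.$$

Both are continuous subanalytic functions of the weights and atoms, which range over a compact semialgebraic set. If $\Gamma(\nu)=0$, then $\nu\in\mathcal M$, so $M(\nu)=0$ by the hypothesis of (b). Under these conditions, the Łojasiewicz inequality [16, Thm. 6.4] gives $M\le C\Gamma^{2\theta}$ for some $\theta>0$. Now $\Gamma(\mu'')=O(\omega(\omega(t)))=O(\sqrt t)$, so $M(\mu'')=O(t^\theta)$.

Finally, if $q_i$ is a steep zero, then $q_i\in\mathcal K$ and $q_i''\to q_i$. So $q_i''$ is eventually steep, and $m_i'=O(t^\theta)$. ■

If $V$ is strictly positive and $0<R<R^*$, then (10) at $q=p$ forces every zero of $L$ in $\mathcal P$ to have full support, and case (b) applies. The following example is in case (a) at every active rate. In particular, the order bound in Theorem 4 is sharp.

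**Example 1.** Let $S$ be a fair bit. Let $X=S$ with probability $\pi\in(0,1)$, and $X=*$ otherwise, independently of $S$. Let $Y=\mathbf 1\{X=1\}$. The set $\mathcal P$ consists of the distributions $(a/2,a/2,1-a)$ on $\{0,1,*\}$. On it, $f-\beta r$ equals $\beta h(a)-h(a/2)$ up to an affine function. For $b\in(\pi,1)$, put

$$\beta:=\frac{\log(1-b/2)}{\log(1-b)},\qquad m:=\frac\pi b,\qquad R:=h(\pi)-mh(b).$$

Here $\beta\in(0,1/2)$ is continuous and strictly decreasing in $b$, and $R$ runs through $(0,h(\pi))$. The derivative of $(\beta h(a)-h(a/2))/a$ is $(\beta\log(1-a)-\log(1-a/2))/a^2$, so this ratio has its unique maximum at $a=b$. Hence the unique optimal mechanism has atoms $a=0$ and $a=b$, with weights $1-m$ and $m$. Moreover $\mathcal B=\{\beta\}$, since this supporting slope is continuous in $R$.

Since $\mathcal E=\{0,1/2,1\}$, the rate is regular. The atom $e_*$ is steep. There, (7) reads $\lambda(1)=-\lambda(0)$ and $\beta\le\lambda(0)\le1-\beta$. At the other atom it forces $\lambda=0$. Thus $\mathcal V_1=m(1-m)\beta^2$, and

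$$G(\Omega)\sim\beta\sqrt{m(1-m)\Omega/2}\,\log(1/\Omega).$$

## IV. Leakage Exponents

The gain can also lie strictly between the orders $\Omega$ and $\sqrt\Omega$. The next result determines which powers are possible.

**Theorem 6.** *(i) If $R>0$ and $G\not\equiv0$, then $\alpha:=\lim_{\Omega\to0^+}\log G(\Omega)/\log\Omega$ exists and lies in $[1/2,1]$.*

*(ii) For every real $\alpha\in[1/2,1]$, there are a source with $|\mathcal S|=|\mathcal Y|=2$ and $|\mathcal X|\le4$, and a rate $R>0$, such that $G(\Omega)=\Theta(\Omega^\alpha)$.*

*(iii) If $V$ is strictly positive, $0<R<R^*$ and $G\not\equiv0$, then $G(\Omega)\sim c\,\Omega^\alpha$ with $c>0$ and $\alpha$ rational.*

*(iv) Every rational $\alpha\in(1/2,1)$ occurs in (iii), with $S$ binary and $p_{SXY}$ strictly positive.*

*Proof:* We begin with an observation used in both constructions. Let $(\beta,\ell)\in\mathcal D$ and $0<\alpha\le1$. Suppose that

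$$L(q)\le C\|z(q)\|^{2\alpha}\quad\text{for }q\in\Delta\text{ near each zero of }L\text{ in }\mathcal P. \tag{17}$$

By compactness, the bound then holds on $\Delta$ with a larger constant. So $G(\Omega)=O(\Omega^\alpha)$ by (4), (5) and Jensen's inequality.

*Part (i).* By the cardinality bound, $G$ is definable in the real field with exponentiation. This structure is o-minimal [17], so every definable function of one variable has one-sided limits in $[-\infty,\infty]$. Hence $\alpha$ exists. Concavity gives $G(\Omega)\ge c\Omega$ near zero, and Theorem 4 gives $\alpha\ge1/2$.

*Part (ii).* For $\alpha=1$, let $S=X=Y$ be a fair bit. Otherwise, put $\gamma:=2\alpha\in[1,2)$, $\mathcal X:=\{0,1,2,3\}$, and

$$(\gamma_0,\ldots,\gamma_3):=(0,\,1,\,\gamma,\,3-\gamma/3),\qquad q^*:=\tfrac18(1,3,1,3),\qquad p:=\tfrac12(e_0+q^*).$$

Let $V(1|x):=\gamma_x/3$. Let $W(1|0):=4/7$ and $W(1|x):=V(1|x)$ for $x\ne0$. For $q\in\Delta$, write

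$$a:=1-q(0),\qquad y:=(Vq)(1),\qquad\zeta:=y-\tfrac47a=(Wq)(1)-\tfrac47.$$

At $q^*$ we have $a=7/8$ and $y=1/2$. So $\zeta$ vanishes at $e_0$, $q^*$ and $p$, and $\|z\|$ is a constant multiple of $|\zeta|$. The mechanism $\frac12(\delta_{e_0}+\delta_{q^*})$ is perfectly private. Let $R:=h(7/16)-\frac12h(7/8)$ be its rate, and put

$$L(q):=D(Vq\|Vq^*)-\tfrac13D(q\|q^*).$$

This has the form $f-r/3-\langle\ell,\cdot\rangle$, and it vanishes at $e_0$ and $q^*$. By data processing,

$$L(q)\le\psi(a,\zeta):=d\big(\tfrac47a+\zeta\,\big\|\,\tfrac12\big)-\tfrac13d\big(a\,\big\|\,\tfrac78\big),\qquad\partial_a^2\psi(a,0)=\frac{5-8a}{3a(1-a)(7-4a)}.$$

Thus $\psi(\cdot,0)$ is strictly convex on $[0,5/8]$ and strictly concave on $[5/8,1]$. It has a zero at $0$ and a double zero at $7/8$, so it is negative elsewhere. It follows that $(1/3,\ell)\in\mathcal D$, and that $e_0$ and $q^*$ are the only zeros of $L$ in $\mathcal P$.

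For $t\in(0,1)$, let $b_x(t):=8q^*(x)t^{\gamma_x}(1-t)^{3-\gamma_x}$. Since $(1-t)^3+3t(1-t)^2=1+O(t^2)$ and $\gamma_3>2$,

$$Z(t):=\sum_xb_x(t)=1+t^\gamma+O(t^2).$$

With $q_t:=b(t)/Z(t)$, direct substitution gives the identity

$$3L(q)=\log Z(t)-D(q\|q_t)+3d(y\|t). \tag{18}$$

We verify (17). At $(7/8,0)$, the value and gradient of $\psi$ vanish, and $\partial_a^2\psi<0$. Hence $L\le C\zeta^2$ near $q^*$. Near $e_0$,

$$L(q)=\big(-\tfrac5{21}a-\zeta\big)\log(1/a)+O(a).$$

If $|\zeta|\le a/7$, this is nonpositive for small $a$. Otherwise $y\le a<7|\zeta|$, and (18) with $t=y$ gives $L\le Cy^\gamma\le C'|\zeta|^\gamma$. So $G(\Omega)=O(\Omega^\alpha)$.

For the lower bound, give weight $m$ to $q_t$ and weight $1-m$ to $q':=(p-mq_t)/(1-m)$. Note that $|q_t-e_0|=O(t)$. At $t=0$, the rate of this mechanism is

$$h\big(\tfrac7{16}\big)-(1-m)\,h\big(\tfrac7{16(1-m)}\big).$$

At $m=1/2$, this equals $R$ and has a positive derivative in $m$. For $m$ near $1/2$, passing to $t>0$ changes the rate by $O(\omega(t))$. By the intermediate value theorem, some $m=1/2+O(\omega(t))$ gives rate exactly $R$.

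For this $m$, we have $|q'-q^*|=O(\omega(t))$, so $L(q')=O(\omega(t)^2)=o(t^\gamma)$. By (18), $3L(q_t)\ge\log Z(t)\sim t^\gamma$. Thus (5) gives a utility of at least $J_0+ct^\gamma$. Both $\zeta(q_t)$ and $\zeta(q')=-m\zeta(q_t)/(1-m)$ are $O(t)$, so the leakage is $O(t^2)$. Hence $G(\Omega)\ge c\Omega^\alpha$.

*Part (iii).* If the slope in (12) is finite, the claim holds with $\alpha=1$. Suppose that it is infinite. We show that the atoms of the maximizers stay away from the boundary of $\Delta$.

Let $(\beta,\lambda)$ be a supergradient of $J$ at $(R,\Omega)$. As $\Omega\to0$, we have $\lambda\to\infty$, and $\beta$ stays bounded away from zero because $R<R^*$. A mechanism $\mu$ attaining $J(R,\Omega)$ maximizes $\mu(T)$ over all mechanisms, where $T:=f-\beta r-\lambda g$. Take equal small weights from two of its atoms $q,q'$. It follows that $v=0$ maximizes $T(q-v)+T(q'+v)$ among the $v$ that keep both points in $\Delta$. We use this three times, noting that $f$ has a bounded gradient.

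First, suppose that $q(x)=0$. Choose $q'$ with $q'(x)>0$, and take $v=\tau(q-q')$ with small $\tau>0$. The $r$ terms gain at least $c\tau\log(1/\tau)$, the $f$ terms lose $O(\tau)$, and the $g$ terms do not lose, by convexity. This is impossible, so all atoms have full support.

Second, take $v=(q-q')/2$. The strong convexity of $g$ in $z$ gives $\lambda\|z(q)-z(q')\|^2\le C$. Since $z$ has mean zero under $\mu$, every atom $q$ is within $o(1)$ of a point $q^\circ\in\mathcal P$, uniformly as $\Omega\to0$.

Third, differentiate along $q^\circ-q'^\circ$, which leaves $g$ unchanged. This gives

$$\langle q^\circ-q'^\circ,\ \log q-\log q'\rangle\le C.$$

Let $\theta=q(x)$ be the smallest entry of any atom, and choose an atom $q'$ with $q'(x)\ge p(x)$. Every term of $\langle q-q',\log q-\log q'\rangle$ is nonnegative, so

$$(p(x)-\theta)\log(p(x)/\theta)-o(1)\log(1/\theta)\le C.$$

Hence $\theta\ge\theta_0>0$ for all small $\Omega$.

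The functions $f,r,g$ are analytic near the compact set $\{q\in\Delta:\min_xq(x)\ge\theta_0\}$. By the cardinality bound, $G$ is therefore globally subanalytic on some interval $(0,\Omega_0)$. A positive function of this class is asymptotic at zero to $c\,\Omega^\alpha$ with $c>0$ and $\alpha$ rational [18].

*Part (iv).* Write $\alpha=K/(2K-j)$ with integers $1\le j<K$. We construct a source for which $L$ reduces to $-\delta^{2K}+\zeta\delta^j$, where $\delta$ is a private direction and $\zeta$ is a leaking one. A symmetry will preserve the marginal of $X$. Let

$$k(\tau):=\sum_{l\ge1}\frac{\tau^l}{2l(2l-1)},\qquad\text{so that}\qquad d\big(\tfrac{1+\theta}2\,\big\|\,\tfrac12\big)=k(\theta^2).$$

*Step 1: two polynomials.* We claim that there are $N\ge2K$ and polynomials $u=\sum_{l=1}^Nu_l\tau^l$ and $v=\sum_{l=1}^Nv_l\tau^l$, with $u_l>|v_l|$ for all $l$, such that

$$u(\tau)-k(\tau)=\text{const}-b(\tau)(\tau-\tfrac12)^{2K},\qquad v(\tau)=\text{const}+\eta'(\tau-\tfrac12)^j, \tag{19}$$

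where $b$ is continuous and positive on $[0,1]$, and $\eta'>0$.

Let $k_N$ be the series $k$ truncated at degree $N$. Let $t_N$ be the Taylor polynomial of $k-k_N$ at $1/2$ of degree $2K-1$. Since $k_N\to k$ uniformly on the closed unit disc, the coefficients of $t_N$ tend to zero. By the maximum principle, $(k-k_N-t_N)/(\tau-\frac12)^{2K}$ also tends to zero uniformly on the disc. Take $u=k_N+t_N-\eta(\tau-\frac12)^{2K}$, with its constant term removed. The claim holds if we choose $\eta>0$ small, then $N$ large, and then $\eta'$ small. The coefficients of $u$ and $v$ will be adjusted slightly in Step 3.

*Step 2: the source.* Let $X=(A_0,\ldots,A_N)$ be uniform on $\{\pm1\}^{N+1}$, and let $S$ be $A_0$ flipped with probability $1/4$. Write $\zeta:=E_qA_0$ and $\tau_i:=(E_qA_i)^2$ for $i\ge1$. Then $\|z\|=|\zeta|/2$.

For small $\epsilon>0$, consider the following pairs $(w,\chi)$ of a weight and a function of $X$:

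$$\Big(1-\frac\epsilon N,\ (1-\epsilon^2)A_i\Big),\qquad\Big(\frac{u_l\pm v_l/2}{\epsilon\binom Nl},\ \epsilon(1\pm A_0)\prod_{i\in I}A_i\Big).$$

Here $1\le i\le N$ in the first family. In the second, $I$ ranges over the nonempty subsets of $\{1,\ldots,N\}$, $l=|I|$, and both signs are used. The channel $V$ selects a pair with probability $\beta w$, where $\beta:=1/\sum w$. It outputs the index of the pair and a random sign with mean $\chi(X)$. With $S-X-Y$, the joint distribution is strictly positive, and $f(q)=\beta\sum w\,k((E_q\chi)^2)$.

Let $q^\otimes$ be the product of the marginals of $q$. Since $r(q)=k(\zeta^2)+\sum_ik(\tau_i)+D(q\|q^\otimes)$, we can write

$$\mathcal L(q):=f(q)/\beta-r(q)=-k(\zeta^2)-D(q\|q^\otimes)+\epsilon\mathcal L_1(q). \tag{20}$$

The function $\mathcal L_1$ extends continuously to $\epsilon=0$, jointly in $q$, $\epsilon$ and the coefficients, because the factors $1-\epsilon^2$ change $\mathcal L$ by $O(\omega(\epsilon^2))$. The extension is analytic where $q$ has full support. For $\epsilon=0$ and a product distribution $q$, it equals

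$$\Psi_0(\tau,\zeta):=\sum_l\big((1+\zeta^2)u_l+\zeta v_l\big)E_l(\tau)-\frac1N\sum_ik(\tau_i),$$

where $E_l(\tau)$ is the average of $\prod_{i\in I}\tau_i$ over $|I|=l$. Let $\bar\tau$ be the mean of the $\tau_i$. Maclaurin's inequality $E_l(\tau)\le\bar\tau^l$ and the bound $k''\ge1/6$ give

$$\Psi_0(\tau,0)\le u(\bar\tau)-k(\bar\tau)-\frac1{12N}\sum_i(\tau_i-\bar\tau)^2, \tag{21}$$

with equality when the $\tau_i$ are all equal. By (19), $\Psi_0(\cdot,0)$ has its unique maximum at $\tau_i\equiv1/2$.

*Step 3: reduction to two variables.* Let $q^*$ be the product distribution with $\zeta=0$ and $E_{q^*}A_i=2^{-1/2}$ for $i\ge1$. Near $q^*$, use the analytic coordinates

$$\delta:=\bar\tau-\tfrac12,\qquad\zeta,\qquad\xi:=(\tau_i-\bar\tau)_i,\qquad q-q^\otimes.$$

Fix a small neighborhood $\mathcal O$ of $q^*$ that is a product of open balls in these coordinates. Let $\epsilon$ be small, and let the coefficients be close to those of Step 1.

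At $\epsilon=0$, (20) is strongly concave in $q-q^\otimes$ and maximal at zero. By the implicit function theorem, the maximum over this coordinate is $-k(\zeta^2)+\epsilon\Psi_\epsilon(\tau,\zeta)$, where $\Psi_\epsilon$ is analytic in all variables and reduces to $\Psi_0$ at $\epsilon=0$. It is symmetric in the $\tau_i$. By (21) and continuity of the Hessian, it is strictly concave in $\xi$ on $\mathcal O$. Hence it is maximal at $\xi=0$.

Let $q(\delta,\zeta)$ be the resulting maximizer of $\mathcal L$, and let $\psi(\delta,\zeta)$ be the value of $\Psi_\epsilon$ at $\xi=0$. At $\epsilon=0$, $\psi$ equals $(1+\zeta^2)u+\zeta v-k$, evaluated at $\frac12+\delta$. Consider the equations

$$\partial_\delta^i\psi(0,0)=0\quad(1\le i<2K),\qquad\partial_\delta^i\partial_\zeta\psi(0,0)=0\quad(1\le i<j).$$

They hold at $\epsilon=0$ by (19). Their Jacobian there, with respect to $u_1,\ldots,u_{2K-1},v_1,\ldots,v_{j-1}$, is triangular with nonzero diagonal. We can therefore adjust these coefficients by $O(\epsilon)$ so that the equations hold for small $\epsilon>0$. The derivatives $\partial_\delta^{2K}\psi<0$ and $\partial_\delta^j\partial_\zeta\psi>0$ keep their signs. Taylor's theorem now gives, on $\mathcal O$,

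$$\mathcal L(q(\delta,\zeta))=c_0+c_1\zeta-b_1(\delta)\delta^{2K}+b_2(\delta)\zeta\delta^j+O(\zeta^2), \tag{22}$$

with $c_0,c_1$ real and $b_1,b_2$ bounded between positive constants. Also $\partial_\delta r(q(\delta,0))>0$ at $\delta=0$, since this derivative equals $Nk'(1/2)$ at $\epsilon=0$.

The functions $f,r,g$ are invariant under sign changes of $A_1,\ldots,A_N$. For small $\epsilon$, every $q\in\mathcal P$ outside the images of $\mathcal O$ under these changes satisfies $\mathcal L(q)<\mathcal L(q^*)\le c_0$. Otherwise, take counterexamples as $\epsilon\to0$. By (20), they satisfy $D(q\|q^\otimes)\to0$ and $\mathcal L_1(q)\ge\mathcal L_1(q^*)$. A limit point would be a product distribution maximizing $\Psi_0(\cdot,0)$, and hence an image of $q^*$, a contradiction. Fix $\epsilon>0$ small enough for all of the above.

*Step 4: the gain.* Put $L:=\beta(\mathcal L-c_0-c_1\zeta)$ and $R:=r(q(0,0))$. By Step 3, $L\le0$ on $\mathcal P$, with equality only on the orbit of $q(0,0)$ under sign changes. The uniform measure on the orbit of any $q$ has barycenter $(1+\zeta A_0)p$. So every mixture of orbits in which $\zeta$ has mean zero is a mechanism.

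In particular, the orbit of $q(0,0)$ is optimal, and $L$ comes from a pair in $\mathcal D$. By (5), the orbit of $q(\delta,0)$ has utility greater than $J_0$ for small $\delta>0$. Hence $0<R<R^*$.

Young's inequality applied to (22) gives (17) with $2\alpha=2K/(2K-j)$. So $G(\Omega)=O(\Omega^\alpha)$.

For the lower bound, give equal weights to the orbits of $q(\delta,t)$, $q(0,-t)$ and $q(\delta',0)$. Since $\partial_\delta r>0$, some $\delta'=O(\delta+t)$ makes the rate exactly $R$. The leakage is $O(t^2)$. By (5) and (22), the utility is at least

$$J_0+c\,t\delta^j-C\delta^{2K}-Ct^2.$$

Take $\delta=\kappa t^{1/(2K-j)}$ with $\kappa>0$ small. Since $2\alpha<2$, the utility is at least $J_0+c't^{2\alpha}$ for small $t$. Hence $G(\Omega)=\Theta(\Omega^\alpha)$. ■
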